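# Online Log-Concave Sampling via Private Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case query complexity of online log-concave sampling. Convex Lipschitz losses $\ell_1,\dots,\ell_T$ arrive one at a time, and after each arrival the algorithm must sample from the Gibbs distribution $\pi_t\propto\exp(-\eta\sum_{i\le t}\ell_i)$, where $1/T\le\eta\le1$. With no assumption of smoothness, concentration or bounded drift, we show that $\eta^2T^2$ queries suffice in total, and that $\eta T^2$ suffice if the samples must be independent. These bounds omit factors polynomial in the dimension and in $\log(T/\varepsilon)$, where $\varepsilon$ is the total variation error. At the learning rate $\eta=T^{-1/2}$ they improve $T^{3/2}$ to $T$, and $T^2$ to $T^{3/2}$. We prove matching lower bounds in dimension $\Omega(\log T)$. Our algorithms reuse a switching rule designed for private online learning, whose privacy we turn into rapid mixing.

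## 1 Introduction

Online sampling is a basic primitive of sequential learning. Convex losses $\ell_1,\dots,\ell_T$ on a convex set $\mathcal X\subset\mathbb R^d$ arrive one at a time. After the $t$-th arrival, the algorithm must output a sample from

$$\pi_t(x)\ \propto\ \exp\Big(-f_0(x)-\eta\sum_{i=1}^t\ell_i(x)\Big),$$

where $e^{-f_0}$ is a known prior. For $\eta=1$ this is a Bayesian posterior. For $\eta\approx T^{-1/2}$ it is the exponential weights distribution, on which lazy and private algorithms for online convex optimization (OCO) are built [AKST23, AKLT24]. The algorithm accesses the losses by querying one loss at one point, so even one evaluation of the density takes $t$ queries.

Narayanan and Rakhlin [NR17] track $\pi_t$ with a few steps of a random walk per round, but for general losses each step evaluates the whole sum. Lee, Mangoubi and Vishnoi [LMV19] reduce the cost to $\mathrm{polylog}(T)$ queries per round. They assume that the losses are smooth, that the distributions concentrate, and that the modes have bounded drift. This leaves open how many queries are needed for an arbitrary sequence of convex losses.

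The best bounds we know of come from combining two tools. A single sample costs about $\min\{T,\eta^2T^2\}$ queries [LV06, GLL22], and a lazy algorithm needs a new sample only about $\eta T$ times [GVW10]. For exponential weights the product is $T^{3/2}$, whereas online gradient descent makes only $T$ queries.

| | Prior work | This work (upper and lower bounds) |
|---|---|---|
| **Correct marginals** | $\eta T\cdot\min\{T,\eta^2T^2\}$ [GVW10, LV06, GLL22] | $\eta^2T^2$ |
| **Independent samples** | $T\cdot\min\{T,\eta^2T^2\}$ [LV06, GLL22] | $\eta T^2$ |

*Table 1: Total expected queries for $1/T\le\eta\le1$, omitting factors polynomial in $d$ and $\log(T/\varepsilon)$. The prior bounds combine the cited results. The lower bounds require $d=\Omega(\log T)$.*

### 1.1 Our contributions

We resolve the dependence on $T$ and $\eta$ for both versions of the problem, as summarized in Table 1.

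**From private switching to online sampling (Section 3).** We give a sampler with correct marginals that makes $\tilde O(\eta^2T^2)$ queries and runs in time $\tilde O(T+\eta^2T^2)$. For $\eta\le T^{-1/2}$, the query bound for all $T$ samples is the one quoted above for a single sample.

Our starting point is the switching rule in the L2P transformation of Asi, Koren, Liu and Talwar [AKLT24]. That rule depends only on the current loss, is centered at an independent reference sample, and is padded with fake switches. They use it to hide the losses. We use it to hide the *current sample*, and obtain a Markov chain that mixes in logarithmically many steps while reading few losses.

**Independent samples (Section 3.1).** The same chain produces independent samples with $\tilde O(\eta T^2)$ queries.

**Lazy OCO in near-linear time (Section 3.2).** For non-smooth losses and $S\le\sqrt T$, we obtain regret $\tilde O(T/S)$ with $O(S\log T)$ switches and $\tilde O(S^2)$ queries. Drawing a fresh sample at every switch takes $\tilde O(S^3)$ queries.

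**Lower bounds (Section 4).** We prove lower bounds of $\Omega(\eta^2T^2/d)$ and $\Omega(\eta T^2/d)$ for the two problems, even for smooth losses. Thus allowing correlated samples saves a factor of about $1/\eta$. For worst-case posteriors ($\eta=1$), sampling from scratch in every round has the optimal dependence on $T$.

### 1.2 Related work

**Lazy and private online learning.** Low-switching algorithms that preserve the marginal of each iterate go back to [KV05, GVW10]. Convex losses are treated in [SK21, AKST23]. We take the design of the switching rule from [AKLT24], but use none of its theorems.

**Sampling with subsets of the data.** Auxiliary variables that select a few likelihood terms while preserving the target appear in Firefly Monte Carlo [MA14] and in Poisson minibatching [ZD19]. The Poisson identity behind Lemma 3.4(i), including the use of an offset in the rate, is due to [ZD19]. Taylor expansions serve as control variates in [CVB+19], and nested reference points are used for variance reduction in [ZXG18, AFKT21]. High-accuracy sampling from one fixed distribution with stochastic queries is studied in [GLL22, CCDR26]. We add two ingredients: a variance bound for non-smooth losses at random reference points, and a way to share queries across rounds without biasing any marginal.

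## 2 Preliminaries

### 2.1 Problem setup

The set $\mathcal X$ is compact and convex, has diameter at most $1$, contains a known ball of radius $r$, and is given by a membership oracle. The function $f_0$ is known, convex and $(1/r)$-Lipschitz. The losses $\ell_t:\mathcal X\to[0,1]$ are convex, $1$-Lipschitz and fixed in advance. We assume $1/T\le\eta\le1$ and write

$$f_i=\eta\ell_i\quad(i\ge1),\qquad F_t=f_0+\sum_{i=1}^tf_i,\qquad \pi_t\propto e^{-F_t}.$$

In round $t=0,\dots,T$ the algorithm makes queries and then outputs $x_t$. A query $(i,x)$ with $1\le i\le t$ returns $\ell_i(x)$ and a subgradient $g_i(x)$ of norm at most $1$. We consider two guarantees.

**(i) Marginal accuracy $\varepsilon$.** For every $t$, the law of $x_t$ is within total variation distance $\varepsilon$ of $\pi_t$.

**(ii) Joint accuracy $\varepsilon$.** The law of $(x_0,\dots,x_T)$ is within total variation distance $\varepsilon$ of $\pi_0\otimes\dots\otimes\pi_T$.

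The notation $\tilde O$ hides factors polynomial in $d$ and $\log(T/(r\varepsilon))$. Running time counts oracle calls, operations on real numbers, and draws from standard distributions.

### 2.2 Tools from log-concave sampling

We use the following two standard facts, which are proved in Appendix A.

**Lemma 2.1.** *Let $V$ be convex and Lipschitz on $\mathcal X$, and let $\pi\propto e^{-V}$.*

*(i) For every $x\in\mathcal X$, $\mathbb E_{y\sim\pi}\langle\nabla V(y),y-x\rangle\le d$. In particular, $\mathbb E_\pi V\le\min V+d$.*

*(ii) For every $R\ge0$, $\pi(V>\min V+R)\le2^de^{-R/2}$.*

We also use polynomial-time log-concave sampling as a black box.

**Lemma 2.2 ([LV06]).** *Let $V$ be convex on $\mathcal X$, with $\sup V-\inf V\le W$ for a known $W\ge2$. A sample within total variation distance $\delta$ of the density proportional to $e^{-V}$ can be drawn using $\mathrm{poly}(d,\log(W/(r\delta)))$ evaluations of $V$, membership calls and arithmetic operations.*

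Finally, $\ln z\le z-1$ gives

$$\mathrm{KL}(\mathrm{Poi}(a)\,\|\,\mathrm{Poi}(b))=a\ln(a/b)-a+b\le(a-b)^2/b.\tag{1}$$

## 3 From Private Switching to Online Sampling

**Technique overview.** Suppose that $x\sim\pi\propto e^{-\sum_eu_e}$, where $|u_e|\le2\eta$. A lazy algorithm that wants to *remove* the term $u_e$ can keep $x$ with probability $e^{-(2\eta-u_e(x))}$. Add fake switches at rate $p$, and count all switches with a Poisson variable $N_e$ of mean $p+2\eta-u_e(x)$. The vector of counts $N$ has two properties.

- Given $N$, the law of $x$ involves only the terms with $N_e>0$. It is therefore cheap to resample $x$ given $N$.
- If $\sum_eu_e(x)^2\ll p$ at all typical $x$, then $N$ reveals little about $x$. The resampled point therefore depends only weakly on the old one.

To make the terms small, we subtract from each loss its tangent plane at a reference sample $y\sim\pi_s$ from an earlier round $s$. The remainders are nonnegative, each is at most $2\eta$, and their sum is about $d+\eta(t-s)$. So a rate $p\approx\eta(d+\eta(t-s))$ suffices.

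The tangent planes must be accounted for too. We telescope them along a binary tree of reference samples and apply the same switching rule to the differences. Fake switches do not depend on $x$, so the queries they trigger can be made once and shared by many rounds. A node that spans $n\ge1/\eta$ rounds costs $\tilde O(\eta^2nT)$ queries, and each level of the tree costs $\tilde O(\eta^2T^2)$.

We now make this precise.

**Definition 3.1.** A *decomposition* of $F$ is an identity $F=V_0+\sum_eu_e$, where $V_0$ is a known convex function and each $u_e$ is convex with $|u_e|\le2\eta$. Each term has a fake switching rate $p_e\ge2\eta$, and we put $P_e=p_e+2\eta$. Some of the affine terms are marked as *cached*. For these, define

$$\rho_e=-\ln(1-u_e/P_e)-u_e/P_e,\qquad q_e=(2\eta/P_e)^2.$$

On $|z|\le1/2$, the function $-\ln(1-z)-z$ is convex and lies in $[0,z^2]$. Hence $\rho_e$ is convex and

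$$0\le\rho_e\le(u_e/P_e)^2\le q_e.\tag{2}$$

> **Algorithm 1: $\mathrm{Step}(x;\mathcal D)$ for a decomposition $\mathcal D$**
>
> 1. For every $e$, let $N_e$ be the sum of a fake count $\mathrm{Poi}(p_e)$ and a real count $\mathrm{Poi}(2\eta-u_e(x))$, all independent.
> 2. For every cached $e$, independently draw $N'_e\sim\mathrm{Poi}\big(N_e(2q_e-\rho_e(x))\big)$.
> 3. Return a sample from the density proportional to
> $$e^{-V_0}\prod_{e\text{ not cached}}\Big(1-\frac{u_e}{P_e}\Big)^{N_e}\prod_{e\text{ cached}}e^{-N_eu_e/P_e}\Big(1-\frac{\rho_e}{2q_e}\Big)^{N'_e}.\tag{3}$$

Line 2 applies the switching rule a second time. This lets the many cached terms enter (3) through one affine function and a few corrections. We implement line 3 by Lemma 2.2 with error $2^{-L}$.

Set $B=\lfloor1/\eta\rfloor$, $H=\lceil\log_2(T+1)\rceil$ and $L=\lceil c\log(2T/\varepsilon)\rceil$ for a large constant $c$. The multiples of $B$ in $[0,T]$ are called *checkpoints*. The parent $v^-$ of a checkpoint $v=jB>0$ is obtained by clearing the lowest nonzero bit of $j$. Let

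$$\Delta_v=\eta(v-v^-),\qquad p_v=200\,\eta H(d+L+\Delta_v).$$

Following parents from a checkpoint $t$ gives a path $0=t_0<\dots<t_m=t$ of *depth* $m\le H$. Every $v>0$ on this path satisfies

$$\Delta_t\le\Delta_v,\qquad\eta(t-v^-)\le2\Delta_v.\tag{4}$$

Each checkpoint $s$ holds reference samples $y_s^0,\dots,y_s^L$. They define the affine functions

$$b_i^{s,l}(x)=\begin{cases}f_i(y_s^l)+\eta\langle g_i(y_s^l),\,x-y_s^l\rangle&1\le i\le s,\\0&i>s.\end{cases}$$

For $1\le l\le L$, let $\mathcal D_t^l$ be the decomposition

$$F_t=f_0+\sum_{v\in\{t_1,\dots,t_{m-1}\}}\ \sum_{i=1}^v\big(b_i^{v,l}-b_i^{v^-,l}\big)+\sum_{i=1}^t\big(f_i-b_i^{t^-,l}\big).\tag{5}$$

The terms belonging to an ancestor $v$ are cached and have rate $p_v$. The terms of the last sum belong to $t$, are not cached, and have rate $p_t$. Lemma 3.5 below shows that all terms are bounded by $2\eta$ in absolute value.

> **Algorithm 2: Online sampler**
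>
> Draw $y_0^0,\dots,y_0^L$ from $\pi_0$, each with error $2^{-L}$. Make them the *candidates* and output $y_0^0$. Then, for $t=1,\dots,T$:
>
> 1. If $t$ is a checkpoint, of depth $m$:
>    - (a) For each $k=0,\dots,L$, start from $x=y_{t^-}^0$, apply $x\leftarrow\mathrm{Step}(x;\mathcal D_t^l)$ for $l=1,\dots,L$, and set $y_t^k=x$. In step $l$, read the fake counts for each ancestor $v\in\{t_1,\dots,t_{m-1}\}$ from the pool $\Pi_v^{m,k,l}$. Draw everything else afresh.
>    - (b) For all $1\le m'\le H$, $0\le k\le L$ and $1\le l\le L$, create a pool $\Pi_t^{m',k,l}$, in which each $i\in[t]$ independently appears $\mathrm{Poi}(p_t)$ times. Store the affine functions $b_i^{t,l}-b_i^{t^-,l}$ of its members, and their sum.
>    - (c) Replace the candidates by $y_t^0,\dots,y_t^L$.
> 2. Otherwise, keep each candidate $y$ independently with probability $e^{-f_t(y)}$.
> 3. Output the first remaining candidate. If there is none, repeat the last output.

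**Theorem 3.2.** *Algorithm 2 has marginal accuracy $\varepsilon$. In expectation it makes $\tilde O(\eta^2T^2)$ queries and runs in time $\tilde O(T+\eta^2T^2)$. Its output changes $O(\eta T\log(2T/\varepsilon))$ times.*

The main ingredient is a mixing bound. It asks for privacy only on average over the reference samples.

**Proposition 3.3 (Privacy implies mixing).** *Let $\pi\propto e^{-F}$ with $F$ convex and Lipschitz. Let $x^0,Y^1,\dots,Y^L$ be independent, where $x^0$ has density at most $e^\Delta\pi$ and each $Y^l$ determines a decomposition $\mathcal D^l$ of $F$. Suppose that for every $l$ and every $x$ in*

$$G=\{x:F(x)\le\min F+2(d+L+\Delta)\},$$

*the terms of $\mathcal D^l$ satisfy*

$$\mathbb E_{Y^l}\sum_eu_e(x)^2/p_e\le1/12.\tag{6}$$

*Let $x^l=\mathrm{Step}(x^{l-1};\mathcal D^l)$. Then the conditional law of $x^L$ given $(x^0,Y^1,\dots,Y^L)$ has expected total variation distance at most $(L+5)2^{-L}$ from $\pi$.*

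To prove it, we first analyze one step.

**Lemma 3.4.** *Fix a decomposition of $F$, and let $Q_x$ be the law of $(N,N')$ in Algorithm 1 on input $x$.*

*(i) If $x\sim\pi\propto e^{-F}$, then the law of $x$ given $(N,N')$ is (3), and this density is log-concave. Hence Step preserves $\pi$ when line 3 is exact.*

*(ii) For all $x,x'\in\mathcal X$, $\ \mathrm{KL}(Q_x\|Q_{x'})\le3\sum_e\big(u_e(x)^2+u_e(x')^2\big)/p_e$.*

*Proof.* (i) Given $x$, we have $N_e\sim\mathrm{Poi}(P_e-u_e(x))$. As a function of $x$, the joint density of $(x,N,N')$ is therefore proportional to

$$e^{-V_0-\sum_eu_e}\ \prod_ee^{u_e}\Big(1-\frac{u_e}{P_e}\Big)^{N_e}\prod_{e\text{ cached}}e^{N_e\rho_e}\Big(1-\frac{\rho_e}{2q_e}\Big)^{N'_e}.$$

This equals (3), because $(1-u_e/P_e)e^{\rho_e}=e^{-u_e/P_e}$. The functions $1-u_e/P_e$ and $1-\rho_e/(2q_e)$ are positive and concave, and the cached terms are affine. So (3) is log-concave.

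(ii) We use the chain rule. Since $P_e-u_e\ge p_e$, inequality (1) bounds the contribution of $N_e$ by

$$\big(u_e(x)-u_e(x')\big)^2/p_e\le2\big(u_e(x)^2+u_e(x')^2\big)/p_e.$$

Given $N$, inequalities (1) and (2) bound the contribution of $N'_e$ by

$$\frac{N_e(\rho_e(x)-\rho_e(x'))^2}{q_e}\le N_e\big(\rho_e(x)+\rho_e(x')\big)\le\frac{N_e}{P_e^2}\big(u_e(x)^2+u_e(x')^2\big).$$

Finally, $\mathbb EN_e/P_e^2\le(P_e+2\eta)/P_e^2\le1/(P_e-2\eta)=1/p_e$. ∎

*Proof of Proposition 3.3.* Assume first that line 3 is exact. Run a second chain $\tilde x^l$ with the same decompositions, starting from an independent $\tilde x^0\sim\pi$. Couple the two transitions in step $l$ maximally, given $(x^{l-1},\tilde x^{l-1},Y^l)$. By Lemma 3.4(i), $\tilde x^L$ has law $\pi$ conditionally on $(x^0,Y^1,\dots,Y^L)$. It therefore suffices to bound $a_L$, where $a_l=\Pr[x^l\ne\tilde x^l]$.

Every step preserves $\pi$, so all iterates of both chains have density at most $e^\Delta\pi$. By Lemma 2.1(ii), each lies outside $G$ with probability at most $e^\Delta2^de^{-(d+L+\Delta)}\le e^{-L}$.

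For fixed $x,x'\in G$, Lemma 3.4(ii) and (6) give $\mathbb E_{Y^l}\mathrm{KL}(Q_x\|Q_{x'})\le1/2$. The output of Step depends on its input only through $(N,N')$. By the inequalities of Pinsker and Jensen, the transitions from $x$ and $x'$ thus have expected total variation distance at most $1/2$.

The pair $(x^{l-1},\tilde x^{l-1})$ is independent of $Y^l$, and the chains stay together once they meet. Hence $a_l\le a_{l-1}/2+2e^{-L}$, which gives $a_L\le5\cdot2^{-L}$. The $L$ approximate executions of line 3 add at most $L2^{-L}$. ∎

The next lemma supplies condition (6). It is the reason for drawing the reference point from a Gibbs distribution, and it needs no smoothness.

**Lemma 3.5 (Reference samples).** *For all $i\ge1$ we have $0\le f_i-b_i^{s,l}\le2\eta$ on $\mathcal X$. If $y_s^l\sim\pi_s$ and $s\le t$, then for every $x\in\mathcal X$,*

$$\mathbb E\sum_{i=1}^t\big(f_i(x)-b_i^{s,l}(x)\big)\le F_t(x)-\min F_t+d+\eta(t-s).$$

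*Proof.* For $i\le s$, the first claim follows from convexity, the Lipschitz bound and the diameter bound. For $i>s$, it follows from $0\le f_i\le\eta$.

Write $y=y_s^l$. Almost surely, $f_0,\dots,f_s$ are all differentiable at $y$. Adding the nonnegative quantity $f_0(x)-f_0(y)-\langle\nabla f_0(y),x-y\rangle$ gives

$$\sum_{i=1}^t\big(f_i(x)-b_i^{s,l}(x)\big)\le F_t(x)-F_s(y)+\langle\nabla F_s(y),y-x\rangle.$$

The last term has expectation at most $d$ by Lemma 2.1(i). Also $F_s(y)\ge\min F_t-\eta(t-s)$. ∎

We can now prove the main theorem.

*Proof of Theorem 3.2.*

**Accuracy at checkpoints.** Fix a checkpoint $t$ with path $t_0,\dots,t_m$. Say that the references on this path are *ideal* if they are mutually independent and $y_{t_j}^k\sim\pi_{t_j}$ for all $j,k$. We show by induction on $m$ that their joint law is within $(m+1)\gamma$ of ideal, where $\gamma=(L+1)(L+5)2^{-L}$. This holds for $m=0$.

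Step $l$ of run $k$ at $t_j$ reads only pools with superscript $(j,k,l)$. So no pool is read twice along the path. The multiplicities in each pool are drawn independently of all other randomness. The references on the path therefore have the same joint law as if all fake counts were drawn afresh.

At a cost of $m\gamma$, assume that the references at $t_0,\dots,t_{m-1}$ are ideal. We apply Proposition 3.3 with

$$F=F_t,\qquad x^0=y_{t^-}^0,\qquad Y^l=(y_{t_0}^l,\dots,y_{t_{m-1}}^l),\qquad\Delta=\Delta_t.$$

Since $0\le F_t-F_{t^-}\le\Delta_t$, we have $\pi_{t^-}\le e^{\Delta_t}\pi_t$, as required.

To check (6), fix $x\in G$ and $v\in\{t_1,\dots,t_m\}$. The $i$-th term belonging to $v$ in (5) has absolute value at most $(f_i-b_i^{v,l})+(f_i-b_i^{v^-,l})$, where the first summand is omitted if $v=t$. By Lemma 3.5 and (4),

$$\mathbb E\sum_{e\text{ belonging to }v}|u_e(x)|\le2\big(2(d+L+\Delta_t)+d+2\Delta_v\big)\le8(d+L+\Delta_v).$$

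Using $u_e^2\le2\eta|u_e|$ and $m\le H$, we obtain

$$\mathbb E\sum_e\frac{u_e(x)^2}{p_e}\le\sum_{v\in\{t_1,\dots,t_m\}}\frac{16\eta(d+L+\Delta_v)}{p_v}\le\frac{16}{200}<\frac1{12}.$$

The $L+1$ runs at $t$ are conditionally independent given the earlier references. Their errors therefore add up to at most $\gamma$, which completes the induction.

**Accuracy between checkpoints.** Let $s$ be the last checkpoint with $s\le t$, and suppose its references are ideal. A candidate $y$ survives to round $t$ with probability $e^{-(F_t(y)-F_s(y))}\ge1/e$. Conditionally on survival, it has law $\pi_t$. By independence, so does the first survivor. The total error of $x_t$ is thus at most

$$(H+1)\gamma+(1-1/e)^{L+1}\le\varepsilon.$$

**Cost of the pools.** There are at most $T/B\le2\eta T$ positive checkpoints. At most $T/(2^jB)$ of them have $v-v^-=2^jB$, so $\sum_v\Delta_v\le H\eta T$. Hence

$$\sum_vp_vT=\tilde O(\eta^2T^2).\tag{7}$$

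A pool at $v$ is generated by drawing $\mathrm{Poi}(p_vv)$ uniform indices from $[v]$, with at most two queries for each. There are $HL(L+1)$ pools per checkpoint. By (7), all pools together cost $\tilde O(\eta^2T^2)$.

**Cost of the steps.** Consider one call to Step at a checkpoint $t$. We generate its counts sparsely.

- For the real counts belonging to $v$, draw $\mathrm{Poi}(4\eta v)$ uniform indices, and retain each with probability $(2\eta-u_e(x))/(4\eta)$.
- For the fake counts belonging to $t$, draw $\mathrm{Poi}(p_tt)$ uniform indices.
- For line 2 at an ancestor $v$, let $P,q$ be the common values of $P_e,q_e$. The pool and the retained real indices form a list of length $n_v$, with $\mathbb En_v\le(P+2\eta)T$. Draw $\mathrm{Poi}(2qn_v)$ uniform entries of this list, and retain each with probability $1-\rho_e(x)/(2q)$. The expected number drawn is at most $8\eta^2T/p_v\le4\eta T$.

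Let $n$ be the total number of indices drawn. Since $\eta T\ge1$ and $p_t\ge\eta H$, the Poisson variance formula gives $(\mathbb En^2)^{1/2}=O(p_tT)$.

The affine part of (3) is obtained by adding the retained real terms to the stored pool sums. Apart from $e^{-f_0}$, there are at most $n$ other factors. One evaluation of (3) therefore takes $O(n)$ queries and $O(d(n+1))$ time.

The negative logarithm of (3) varies by at most $W=2+1/r+2\sum_eN_e+\sum_{e\text{ cached}}N'_e$, and $\mathbb EW$ is polynomial in $T,d,L,1/r$. By Lemma 2.2 and Cauchy–Schwarz, the call has expected cost $\tilde O(p_tT)$. There are $L(L+1)$ calls per checkpoint, so (7) bounds their total cost as well.

**Cost between checkpoints.** In line 2 of Algorithm 2, query a candidate $y$ only with probability $\eta$, and then discard it with probability $(1-e^{-f_t(y)})/\eta\le1$. This takes $O(\eta TL)$ queries in expectation and $\tilde O(T)$ time. Finally, the output changes at most $L+1$ times per checkpoint. ∎

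### 3.1 Application to independent sampling

Sharing pools and candidates makes the outputs of Algorithm 2 correlated. Without this sharing, Proposition 3.3 gives independent outputs at a higher cost.

**Theorem 3.6.** *There is an algorithm with joint accuracy $\varepsilon$ whose expected number of queries and expected running time are $\tilde O(\eta T^2)$.*

*Proof.* Use the same checkpoints and initial references. At checkpoint $s$, compute the affine functions $A^l=\sum_{i=1}^sb_i^{s,l}$ exactly for $l=1,\dots,L$. Over all checkpoints this takes $O(L\eta T^2)$ queries. For $s<t\le s+B$, use the decompositions

$$F_t=(f_0+A^l)+\sum_{i=1}^t\big(f_i-b_i^{s,l}\big),$$

with $V_0=f_0+A^l$, no cached terms, and common rate $p=72\eta(d+L+1)$. Obtain $x_t$ by running $L$ steps from $y_s^0$ with fresh randomness. When $t=s+B$, make $L+1$ further runs to obtain the next references. As in the previous proof, each run costs $\tilde O(pT)=\tilde O(\eta T)$.

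If the references at $s$ are independent draws from $\pi_s$, then Proposition 3.3 applies with $\Delta=1$. Indeed, for $x\in G$, Lemma 3.5 gives

$$\mathbb E\sum_eu_e(x)^2/p\le2\eta\cdot3(d+L+1)/p=1/12.$$

Now replace the initial references, and then the results of all runs in chronological order, by independent exact samples. Each replacement changes the joint law by at most $(L+5)2^{-L}$. There are at most $(L+2)(T+1)$ replacements, so the total error is at most $\varepsilon$. ∎

### 3.2 Application to lazy OCO

In lazy OCO, the learner chooses a point before seeing $\ell_t$, and aims for low regret while rarely changing its choice. With $S$ switches the regret is $\Omega(T/S)$ [SK21]. Against a fixed sequence of losses, expected regret depends only on the marginals, so Theorem 3.2 applies.

**Theorem 3.7.** *For $T\ge2$ and $1\le S\le\sqrt T$, there is an OCO algorithm with expected regret $O(d(T/S)\log T)$ and $O(S\log T)$ switches. In expectation it makes $\tilde O(S^2)$ queries and runs in time $\tilde O(T)$.*

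*Proof.* Run Algorithm 2 with $f_0=0$, $\eta=S/T$ and $\varepsilon=1/T$, and play $x_{t-1}$ in round $t$. Theorem 3.2 bounds the switches, queries and time.

Let $Z_t=\int e^{-F_t}$, and let $x^\star$ minimize $\sum_t\ell_t$. Hoeffding's lemma gives $\mathbb E_{\pi_{t-1}}\ell_t\le\eta^{-1}\ln(Z_{t-1}/Z_t)+\eta/8$. Shrinking $\mathcal X$ by a factor $T$ towards $x^\star$ gives

$$Z_T/Z_0\ge T^{-d}\exp\Big(-\eta\sum_t\ell_t(x^\star)-\eta\Big).$$

Including the sampling error, the regret is at most $d\ln T/\eta+\eta T/8+2$. ∎

The gain here is in queries and time. The regret bound of [AKST23] has a better dependence on $d$.

## 4 Lower bounds for online sampling

We now show that Theorems 3.2 and 3.6 have the optimal query complexity in $T$ and $\eta$. The bounds allow unlimited computation, and they hold even if all losses can be queried from the start.

**Theorem 4.1.** *There is a constant $C$ such that the following holds whenever $T\ge2$, $d\ge C\log T$ and $Cd/T\le\eta\le1$. There is a set $\mathcal X$, with $r=1/6$ and $f_0=0$, on which:*

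*(i) every algorithm with marginal accuracy $1/10$ makes $\Omega(\eta^2T^2/d)$ expected queries on some instance;*

*(ii) every algorithm with joint accuracy $1/10$ makes $\Omega(\eta T^2/d)$ expected queries on some instance.*

*The losses in these instances have $O(1)$-Lipschitz gradients.*

The first half of the losses hides information in many disjoint caps of a ball. The second half moves the distribution from one cap to the next.

**Construction.** We work with points $(\xi,w)$, where $\xi$ is in the unit ball of $\mathbb R^{d-1}$ and $w\in[0,1]$. All losses below are $(1/3)$-Lipschitz, so shrinking the domain by a factor $3$ gives the normalization of Section 2.1. For a large constant $C_1$, let

$$n=\lfloor T/2\rfloor,\qquad\tau=\lceil C_1d/\eta\rceil,\qquad J=\lfloor T/(6\tau)\rfloor.$$

If $C$ is large relative to $C_1$, then $n\ge3\tau$, $J\ge1$ and $J=\Omega(\eta T/d)$.

Choose unit vectors $v_1,\dots,v_J$ with pairwise inner products at most $1/10$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. The caps $\{\langle v_a,\xi\rangle\ge3/4\}$ are disjoint, since $\|v_a+v_b\|^2\le2.2<(3/2)^2$.

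Let $\phi$ vanish on $(-\infty,0]$ and satisfy $\phi'(s)=\min\{16s,1\}$ for $s\ge0$. Define

$$h_a(\xi,w)=\phi\Big(\langle v_a,\xi\rangle+\frac{w-13}{16}\Big).$$

This function is convex, takes values in $[0,1/4]$, and vanishes outside cap $a$. It is affine on $A_a=\{\langle v_a,\xi\rangle\ge7/8\}$.

An instance is specified by a matrix $z\in\{0,1\}^{n\times J}$. Its first $n$ losses are $\ell_i=\frac14\sum_az_{i,a}h_a$. They are followed by $J$ phases that do not depend on $z$. Phase $a$ consists of:

1. $\tau$ losses equal to $(1-\langle v_a,\xi\rangle)/4$;
2. $\tau$ zero losses, which we call *plateau $a$*;
3. $\tau$ losses equal to $(1+\langle v_a,\xi\rangle)/4$.

Any remaining losses are zero. Because the caps are disjoint, a query reveals at most one entry of $z$. Let $Q_a$ be the number of distinct entries queried in column $a$, and put $\theta_a=\frac\eta{64}\sum_iz_{i,a}$.

**Lemma 4.2.** *Let $\pi$ be the target on plateau $a$, and suppose $\theta_a\le16$. Then $\pi(A_a)\ge0.99$. Conditionally on $A_a$, the coordinate $w$ has density proportional to $e^{-\theta_aw}$ on $[0,1]$.*

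*Proof.* Completed phases contribute only a constant. So $\pi\propto e^{-V}$, where

$$V=\frac{\eta\tau}4\big(1-\langle v_a,\xi\rangle\big)+16\sum_b\theta_bh_b\ \ge0.$$

We have $V(v_a,0)\le4\theta_a\le64$, so $\mathbb E_\pi V\le64+d$ by Lemma 2.1(i). Outside $A_a$ we have $V\ge\eta\tau/32\ge C_1d/32$. Markov's inequality gives the first claim.

The set $A_a$ is the product of a cap and $[0,1]$. On it, $V$ equals $\theta_aw$ plus a function of $\xi$. This gives the second claim. ∎

*Proof of Theorem 4.1.*

**Part (i).** Fix $a$ and a round on plateau $a$. We compare $z=0$ with a random matrix $z'$ that has ones at $\kappa=\lceil640/\eta\rceil\le n$ uniformly chosen positions of column $a$, and zeros elsewhere. Under $z'$ we have $10\le\theta_a\le11$.

By Lemma 4.2, the target probability of $\{w\le1/4\}$ is at most $0.26$ under $z=0$, and at least $0.99(1-e^{-2.5})>0.9$ under $z'$. For the algorithm's output, these probabilities must differ by at least $0.4$.

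Run the algorithm on both instances with the same random bits. The runs agree unless the run on $z=0$ queries a position where $z'$ is one. This has probability at most $(\kappa/n)\,\mathbb E_0Q_a$, where $\mathbb E_0$ refers to $z=0$. Hence $\mathbb E_0Q_a\ge0.4n/\kappa$. Summing over $a$, the expected number of queries on $z=0$ is at least

$$0.4Jn/\kappa=\Omega(\eta^2T^2/d).$$

**Part (ii).** Let $\mu=400/\eta$, $\alpha=\mu/n$ and $\alpha'=(\mu+20\sqrt\mu)/n$. For large $C_1$ we have $\alpha'\le1/2$. Under $\mathbb P_0$, all entries of $z$ are independent $\mathrm{Ber}(\alpha)$. Under $\mathbb P_a$, the entries of column $a$ are $\mathrm{Ber}(\alpha')$ instead.

Put $\theta^\star=\eta(\mu+5\sqrt\mu)/64$. The sum of column $a$ has variance at most $\mu$ under $\mathbb P_0$, and at most $2\mu$ under $\mathbb P_a$. Chebyshev's inequality, with deviations $5\sqrt\mu$ and $10\sqrt\mu$ respectively, gives

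$$\mathbb P_0[\theta_a\le\theta^\star]\ge0.96,\qquad\mathbb P_a[\theta^\star+\sqrt\eta\le\theta_a\le16]\ge0.98.\tag{8}$$

Let $M(\theta)$ be the mean of the density proportional to $e^{-\theta w}$ on $[0,1]$. Its derivative is minus the variance, so $M'\le-c_0$ on $[0,16]$ for an absolute constant $c_0>0$.

Consider the following test. Average $w$ over the outputs on plateau $a$ that lie in $A_a$, and choose $\mathbb P_a$ if the average is below $M(\theta^\star)-c_0\sqrt\eta/2$.

Suppose first that these $\tau$ outputs are exact independent samples and that $\theta_a\le16$. By Lemma 4.2 and Markov's inequality, at least half lie in $A_a$, except with probability $0.02$. In that case Chebyshev's inequality puts the average at distance less than $c_0\sqrt\eta/2$ from $M(\theta_a)$, except with probability $2/(c_0^2\eta\tau)\le0.02$.

Adding the failure probabilities in (8) and the algorithm's error, the test errs with probability at most $0.18$ under either hypothesis. The two laws of the algorithm's transcript are therefore at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$.

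Only queries to new entries of column $a$ contribute to this divergence. The chain rule gives

$$\frac12\le\mathbb E_{\mathbb P_0}[Q_a]\cdot\mathrm{KL}\big(\mathrm{Ber}(\alpha)\,\|\,\mathrm{Ber}(\alpha')\big)\le\mathbb E_{\mathbb P_0}[Q_a]\cdot\frac{(\alpha-\alpha')^2}{\alpha'(1-\alpha')}\le\frac{800}n\,\mathbb E_{\mathbb P_0}[Q_a].$$

Summing over $a$, the expected number of queries under $\mathbb P_0$ is at least $Jn/1600=\Omega(\eta T^2/d)$. Some fixed matrix $z$ attains this bound. ∎

## 5 Conclusion

For arbitrary convex Lipschitz losses in dimension $\Omega(\log T)$, online sampling takes $\eta^2T^2$ queries with correct marginals and $\eta T^2$ queries with independent samples, up to factors polynomial in $d$ and $\log(T/\varepsilon)$. Both upper bounds come from a switching pattern that is sparse and reveals little about the current sample.

Two questions remain. We have not optimized the polynomial dependence on $d$, and our bounds do not match in that parameter. Our lower bounds also use many disjoint caps of constant depth, so the optimal rates in fixed dimension may be smaller.

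## A Missing proofs for Section 2

### A.1 Proof of Lemma 2.1

Fix $x\in\mathcal X$. For $0<\lambda\le1$, the map $y\mapsto x+\lambda(y-x)$ sends $\mathcal X$ into itself. Hence

$$\lambda^d\int_{\mathcal X}e^{-V(x+\lambda(y-x))}\,dy\le\int_{\mathcal X}e^{-V(y)}\,dy.\tag{9}$$

(i) Equality holds in (9) at $\lambda=1$, so the left derivative of the left side at $\lambda=1$ is nonnegative. Since $V$ is Lipschitz and differentiable almost everywhere, we may differentiate under the integral. This gives $d-\mathbb E_\pi\langle\nabla V(y),y-x\rangle\ge0$. For the second claim, take $x$ to be a minimizer and use $V(y)-V(x)\le\langle\nabla V(y),y-x\rangle$.

(ii) Let $x$ be a minimizer, and normalize so that $V(x)=0$. By convexity, $V((x+y)/2)\le V(y)/2$. Then (9) with $\lambda=1/2$ gives $\mathbb E_\pi e^{V/2}\le2^d$, and Markov's inequality completes the proof. ∎
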